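\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\da}{{\downarrow}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Ran}{\mathit{Ran}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\blind}{\mathit{blind}}
\newcommand{\unblind}{\mathit{unblind}}
\newcommand{\sign}{\mathit{sign}}
\newcommand{\strip}{\mathit{strip}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\start}{\mathit{start}}
\newcommand{\hash}{\mathit{hash}}
\newcommand{\pair}{\mathit{pair}}
\newcommand{\plus}{\mathit{plus}}
\newcommand{\fst}{\mathit{fst}}

\begin{document}

\title[Knowledge Problems in Contracting Systems]{Knowledge Problems in Contracting Systems:\\ A Counterexample and a Short Proof of a Corrected Theorem}
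\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Term Rewriting, Security Protocols, Deduction, Static Equivalence, Local Stability}

\begin{abstract}
Bunch, Dwyer Satterfield, Erbatur, Marshall and Ringeissen state that every contracting convergent term rewrite system is locally stable, and hence has decidable deduction and static equivalence problems. We show that both statements are false as published. A two-rule contracting convergent system fails to be locally stable, and there is a fixed strictly contracting convergent system for which both problems are undecidable. We then give a short, self-contained proof of a corrected theorem. Local stability and decidability hold for every convergent system that is non-increasing, as contracting systems are, and that satisfies one further condition, called cut-closure. This covers the subterm convergent systems and the theories of blind signatures, prefix encryption and addition. For strictly contracting convergent systems, the same argument leads to a necessary and sufficient condition for local stability.
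\end{abstract}

\maketitle

\section{Introduction}

In this paper we revisit the knowledge problems for contracting term rewrite systems. The aim is to find out when these problems are decidable, and to prove it with as little machinery as possible.

The symbolic analysis of security protocols asks two basic questions about an attacker who has observed some messages. Deduction asks whether the attacker can compute a given term. Static equivalence asks whether two lists of messages pass the same equality tests. Abadi and Cortier~\cite{AC06} decide both for subterm convergent systems and, more generally, for locally stable ones. Several useful theories, such as blind signatures, are locally stable without being subterm convergent, and they were first treated one at a time. To treat them together, Bunch et al.~\cite{BDEMR26}, extending~\cite{DEMR23}, define the \emph{contracting} systems. Their main theorem states that every contracting convergent system is locally stable, so that both problems are decidable \cite[Theorem~5.18 and Corollary~5.19]{BDEMR26}.

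This theorem cannot be proved at its stated strength, because it is false. A contracting rule may remove a layer of encryption, provided that the system also contains a rule projecting the plaintext out of that layer. However, the projecting rule may need a key, and nothing in the definition gives that key to the attacker. The attacker can then place data of its own choice beside a secret that it never learns. Our results are as follows.
\begin{itemize}
\item A contracting convergent system with two rules is not locally stable (Theorem~\ref{thm:counter}).
\item Deduction and static equivalence are undecidable for one fixed strictly contracting convergent system (Theorem~\ref{thm:undec}). This also strengthens the negative result of~\cite{BDEMR26}, the undecidability of deduction for the class of graph-embedded convergent systems.
\item A non-increasing convergent system that is \emph{cut-closed} is locally stable, and both problems are decidable for it (Theorem~\ref{thm:main}). All contracting systems are non-increasing, and all the convergent systems offered as examples of contracting ones in~\cite{BDEMR26} are cut-closed.
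\item Among strictly contracting convergent systems, we determine exactly which are locally stable, and decide both problems for all of those (Theorem~\ref{thm:exact}).
\end{itemize}

The positive proof rests on one simple choice. We do not build the attacker's knowledge by saturation rules. We take \emph{all} deducible normal terms up to the size of the largest observed message. Local stability then follows from a single argument with two cases (Lemma~\ref{lem:closure}), with no graph-embedded subterms and no induction on embedding derivations. The decision procedures are proved directly, so no result of~\cite{AC06} or~\cite{BDEMR26} is assumed. We do borrow ideas from these papers and from~\cite{BCD13,CDK12}, as detailed in Section~\ref{sec:relations}.

\subsection*{Paper Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:contracting} recalls contracting systems and gives the two-rule counterexample. Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:dec} proves the corrected theorem and the characterization. Section~\ref{sec:relations} discusses earlier work, and Section~\ref{sec:conclusions} lists what remains open.

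\section{Preliminaries}\label{sec:prelim}

Our notation follows~\cite{BN98,BDEMR26}. The signature consists of finitely many function symbols and a countably infinite set of \emph{names}, which are constants that occur in no rewrite rule. We write $|t|$ for the size of a term $t$, $|t|_x$ for the number of occurrences of $x$ in $t$, and $st(T)$ for the set of subterms of the terms in $T$. Variables and constants have depth $0$. A \emph{context} $C$ is a term whose only variables are holes, each occurring once, and $C[t_1,\dots,t_k]$ is the result of filling them. A hole has size $1$, and a context may have no holes.

\subsection*{Rewrite Relations}
A term rewrite system (TRS) $R$ is a finite set of rules $l\to r$, where $l$ is not a variable and $\Var(r)\subseteq\Var(l)$. We write $\to^\epsilon$ for a step at the root and $=_R$ for the equational theory of $R$. If $s\to^*t$, then $t$ is a \emph{reduct} of $s$. A TRS is \emph{convergent} if it is terminating and confluent, and $t\da$ then denotes the normal form of $t$. Both $\to$ and $=_R$ are preserved when names are uniformly replaced by terms. A \emph{constructor} is a symbol that is the root of no left-hand side. A rule is \emph{subterm} if $r$ is a constant or a strict subterm of $l$. The number $c_R$ is the maximum of the sizes of the left-hand sides and of one plus the largest arity in $R$.

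A term $u$ \emph{dominates} $r$ if $|r|\le|u|$ and $|r|_x\le|u|_x$ for every variable $x$. In that case $|r\gamma|\le|u\gamma|$ for every substitution $\gamma$. A TRS is \emph{non-increasing} if $l$ dominates $r$ in each rule. Its rewrite steps never increase the size of a term.

\subsection*{Notions of Knowledge}
A \emph{frame} $\phi=\nu\tilde n.\sigma$ consists of a finite set $\tilde n$ of names and a substitution $\sigma$ with ground range. It is \emph{normalized} if the terms in $\Ran(\sigma)$ are normal. A symbol is \emph{public} if it is not in $\tilde n$, and a context is public if all its symbols are. A \emph{recipe} is a term built from public symbols and the variables in $\Dom(\sigma)$. Allowing other variables would change nothing, since they behave as fresh public names.

\begin{defi}[Knowledge Problems]
A ground term $t$ is \emph{deducible} from $\phi$ if $\zeta\sigma=_Rt$ for some recipe $\zeta$. The frame $\phi$ \emph{satisfies} an equation $\zeta=\zeta'$ between recipes if $\zeta\sigma=_R\zeta'\sigma$. Two frames with the same $\tilde n$ and the same domain are \emph{statically equivalent} if they satisfy the same equations.
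\end{defi}

\begin{defi}[Local Stability {\cite{AC06}, \cite[Definition~2.7]{BDEMR26}}]
A convergent TRS $R$ is \emph{locally stable} if each normalized frame $\phi=\nu\tilde n.\sigma$ has a finite set $\sat(\phi)$ of ground terms with the following properties.
\begin{enumerate}
\item[(S1)] It contains $\Ran(\sigma)$ and the public names occurring in $\sigma$.
\item[(S2)] It contains each $f(M_1,\dots,M_k)\in st(\sat(\phi))$ with $f$ public and all $M_i\in\sat(\phi)$.
\item[(S3)] If $C[S_1,\dots,S_k]\to^\epsilon M$ with $C$ public, $|C|\le c_R$ and all $S_i\in\sat(\phi)$, then $M\to^*C'[S'_1,\dots,S'_j]$ with $C'$ public, $|C'|\le c_R^2$ and all $S'_i\in\sat(\phi)$.
\item[(S4)] Its members are deducible from $\phi$.
\end{enumerate}
\end{defi}

\section{Contracting Systems}\label{sec:contracting}

We first restate Definitions~3.4 and~5.1--5.5 of~\cite{BDEMR26}. They use four schemata, which may be applied at any position and which ignore arities:
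\[
\begin{array}{ll@{\qquad}ll}
(1)& f(x_1,\dots,x_n)\to x_i, & (2)& f(\bar x,z,\bar y)\to f(\bar x,\bar y),\\
(3)& f(\bar x,g(\bar z),\bar y)\to g(\bar x,\bar z,\bar y), & (4)& f(\bar x,g(\bar z),\bar y)\to f(\bar x,\bar z,\bar y).
\end{array}
\]
A TRS is \emph{graph-embedded} if in each rule $r$ is a constant, or is obtained from $l$ by these schemata followed by a permutation of the arguments of the root and a permutation of the leaves. The schemata only delete occurrences of symbols, and the permutations only move them. Hence graph-embedded systems are non-increasing.

A \emph{projecting rule over $t$ leading to $x$} is a rule of $R$ that is a variant of $t'\to x$, where $t$ is a subterm of $t'$ and $x$ occurs exactly once in each of $t$ and $t'$. A non-empty derivation from a linear term to a well formed term $d$ is \emph{projection-closed} if each step is an instance, by variables, of (1), (2) or (4), and:
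\begin{itemize}
\item for a step of type (1) whose $x_i$ occurs in $d$, there is a projecting rule over $f(x_1,\dots,x_n)$ leading to $x_i$;
\item for a step of type (4) and each $z_i$ occurring in $d$, there is a projecting rule over $g(\bar z)$ leading to $z_i$.
\end{itemize}

\begin{defi}[Contracting TRS]\label{def:contracting}
A graph-embedded TRS is \emph{contracting} if each non-subterm rule $l\to r$ satisfies one of the following.
\begin{enumerate}
\item[(a)] The term $r$ has depth $1$, and there are a position $p$, a substitution $\mu$ ranging over variables and a projection-closed derivation from $g$ to $d$ with $l|_p=g\mu$ and $r=d\mu$.
\item[(b)] Both sides have depth $2$, and $r$ is obtained from $l$ by the two permutations alone. Whenever a variable $x$ occurs in a strict subterm $l'\ne x$ of $l$ and in a strict subterm $r'\ne l'$ of $r$, there is a projecting rule over $l'$ leading to $x$.
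\end{enumerate}
It is \emph{strictly contracting} if, in addition, $l$ has greater depth than $r$ in every rule.
\end{defi}

The counterexample is a variant of blind signatures in which unblinding under a signature needs no key:
\[
R_0=\{\ \unblind(\blind(x,y),y)\to x,\quad \strip(\sign(\blind(x,y),z))\to\sign(x,z)\ \}.
\]
To show that a term is not deducible, we use an invariant.

\begin{lem}\label{lem:invariant}
Let $R$ be a convergent TRS in which each right-hand side is a variable, or a constructor applied to variables. Let $\phi=\nu\tilde n.\sigma$ be normalized, and let $G\supseteq\Ran(\sigma)$ be a set of ground terms closed under public symbols. Suppose that $M\in G$ whenever $h(t_1,\dots,t_j)\to^\epsilon M$ with all $t_i\in G$. Then $G$ contains the normal form of every deducible term.
\end{lem}
\begin{proof}
Use induction on the recipe. A term with normal arguments is either normal or, by the shape of the right-hand sides, becomes normal after one root step.
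\end{proof}

\begin{thm}\label{thm:counter}
The TRS $R_0$ is strictly contracting and convergent, but it is not locally stable.
\end{thm}
\begin{proof}
Rewriting decreases size and there are no critical pairs, so $R_0$ is convergent. It is graph-embedded by schema~(1), and both rules decrease depth. The first rule is subterm. The second satisfies (a) at position $1$, by the derivation
\[
\sign(\blind(x,y),z)\to_{(4)}\sign(x,y,z)\to_{(2)}\sign(x,z),
\]
with the first rule as the projecting rule for $x$. This derivation and this projecting rule are exactly those used for blind signatures in \cite[Example~5.7]{BDEMR26}.

Let $\phi=\nu\{n,k\}.\{w\mapsto\blind(n,k)\}$. We claim that $n$ is not deducible. Let $G$ be the least set that contains $\blind(n,k)$ and is closed under public symbols and under $t\mapsto\sign(n,t)$. Then $n,k\notin G$. Consider a redex with arguments in $G$.
\begin{itemize}
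\item For $\unblind(\blind(s,t),t)$, we have $t\in G$. So $t\ne k$, and $s\in G$.
\item For $\strip(\sign(\blind(s,t),q))$, we have $\blind(s,t),q\in G$. So $s\in G$ or $s=n$, and in both cases $\sign(s,q)\in G$.
\end{itemize}
The claim follows from Lemma~\ref{lem:invariant}.

Suppose that $\sat(\phi)$ exists, and choose $S\in\sat(\phi)$ with $|S\da|$ maximal. The context $\strip(\sign(\diamond_1,\diamond_2))$ has size $4\le c_{R_0}=6$, and
\[
\strip(\sign(\blind(n,k),S))\to^\epsilon\sign(n,S).
\]
By (S3), some reduct $\sign(n,S')$ of the result is a public context $C'$ filled with members of $\sat(\phi)$. If $C'$ is a hole, then $\sat(\phi)$ has a member with normal form $\sign(n,S\da)$, against the choice of $S$. Otherwise $n$ must fill a hole of $C'$, so $n\in\sat(\phi)$, against (S4).
\end{proof}

\begin{rem}
The faulty step is in case~(2) of the proof of \cite[Lemma~5.17]{BDEMR26}. It infers from the existence of a projecting rule that the value of a deep variable belongs to $\sat(\phi)$. Here the value of $x$ is $n$, and the projecting rule can extract it only with the key $k$.
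\end{rem}

\section{Undecidable Knowledge Problems}\label{sec:undec}

Theorem~\ref{thm:counter} leaves open whether decidability could be proved by another route. We now show that it cannot, by adapting the locking construction of \cite[Lemma~4.1]{BDEMR26}.

We use the following form of the modified Post correspondence problem. There are a finite alphabet $\Gamma$ and fixed pairs $(\alpha_1,\beta_1),\dots,(\alpha_p,\beta_p)$ of non-empty words for which this question is undecidable:
\begin{quote}
Given $u,v\in\Gamma^*$, is there a possibly empty sequence $I=i_1\cdots i_j$ of indexes with $\alpha_Iu=\beta_Iv$?
\end{quote}
Here $\alpha_I=\alpha_{i_1}\cdots\alpha_{i_j}$, and likewise for $\beta_I$. This is what the standard reduction \cite[Section~8.5]{HU79} gives for a universal Turing machine, once all words are reversed: only the initial pair depends on the input, and it is needed only once.

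Regard letters as unary symbols, so that a word $\alpha=c_1\cdots c_j$ acts by $\alpha(t)=c_1(\cdots c_j(t)\cdots)$. Let $R_1$ consist of the rules
\begin{align*}
\pi_c(c(x))&\to x &&(c\in\Gamma),\\
\dec(\enc(x,y),y)&\to x,\\
\start(f(x,x,\enc(z,y)))&\to f(x,x,z),\\
g_i(f(\alpha_i(x),\beta_i(y),z))&\to f(x,y,z) &&(1\le i\le p).
\end{align*}
The signature also has a unary symbol $\hash$ that occurs in no rule.

\begin{thm}\label{thm:undec}
The TRS $R_1$ is strictly contracting and convergent. Deduction and static equivalence are both undecidable for $R_1$.
\end{thm}
\begin{proof}
Rewriting decreases size and there are no critical pairs, so $R_1$ is convergent. Each rule decreases depth, and its right-hand side is obtained by schema~(1). The first two kinds of rule are subterm. The other two satisfy (a) at position~$1$, as follows. For $\start$, apply (1) to $\enc(z,y)$ in $f(x_1,x_2,\enc(z,y))$, with the $\dec$ rule as projecting rule, and let $\mu$ send $x_1$ and $x_2$ to $x$. For $g_i$, erase the letters of $\alpha_i$ and $\beta_i$ by (1), innermost first, with the $\pi_c$ rules as projecting rules.

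\emph{Deduction.} Fix a public name $e$. Given $u$ and $v$, let
\[
\phi=\nu\{n,k,m\}.\{w_1\mapsto\enc(n,k),\ w_2\mapsto m\},\qquad T=f(u(e),v(e),n).
\]
We show that the normal term $T$ is deducible if and only if $(u,v)$ has a solution. If $I=i_1\cdots i_j$ is a solution, put $s=\alpha_I(u(e))=\beta_I(v(e))$. Then
\[
\zeta=g_{i_j}(\cdots g_{i_1}(\start(f(s,s,w_1)))\cdots)
\]
is a recipe for $T$.

Conversely, let $G$ be the least set that contains $\enc(n,k)$ and $m$, is closed under public symbols, and contains $f(s,t,n)$ whenever $s,t\in G$ and $\alpha_I(s)=\beta_I(t)$ for some $I$. Then $n,k\notin G$. Consider a redex with arguments in $G$.
\begin{itemize}
\item For $\pi_c(c(s))$, we have $s\in G$.
\item For $\dec(\enc(s,t),t)$, we have $t\ne k$, so $s\in G$.
\item For $\start(f(s,s,\enc(q,t)))$, we have $s,\enc(q,t)\in G$. So $q\in G$ or $q=n$. In both cases $f(s,s,q)\in G$, using the empty sequence in the second.
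\item For $g_i(f(\alpha_i(s),\beta_i(t),q))$, we have $s,t\in G$. Either $q\in G$, or $q=n$ and $\alpha_{Ii}(s)=\beta_{Ii}(t)$ for some $I$. In both cases $f(s,t,q)\in G$.
\end{itemize}
By Lemma~\ref{lem:invariant}, if $T$ is deducible then $T\in G$. This is possible only if $(u,v)$ has a solution.

\emph{Static equivalence.} For a term $s$, let $s^*$ be the result of replacing $m$ by $\hash(T)$. Let $\sigma$ be the substitution of $\phi$, and let $\phi^*$ be the frame whose substitution $\sigma^*$ maps $w_i$ to $(w_i\sigma)^*$. If $(u,v)$ has a solution, then $\hash(\zeta)=w_2$ is satisfied by $\phi^*$ and not by $\phi$.

Suppose there is no solution, so that $T\notin G$. All subterms of members of $G$ lie in $G\cup\{n,k\}$, so no member of $G$ contains $T$. On terms not containing $T$, the map $s\mapsto s^*$ is injective. Indeed, the only case to exclude in an induction is $m^*=\hash(t)^*$. It gives $t^*=T$, and then $t=T$ because $\hash$ does not occur in $T$.

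On these terms the map also preserves normality. The term $\hash(T)$ is normal, so a redex in $s^*$ has the form $t^*$ for a subterm $t$ of $s$. Since no left-hand side contains $\hash$, the term $t$ has the function symbols of the same left-hand side. By injectivity it also meets the equalities imposed by repeated variables, so $t$ is a redex.

Therefore $(\xi\sigma^*)\da=((\xi\sigma)\da)^*$ for every recipe $\xi$. By injectivity, $\phi$ and $\phi^*$ satisfy the same equations. So they are statically equivalent exactly when $(u,v)$ has no solution.
\end{proof}

\section{Decidable Knowledge Problems}\label{sec:dec}

Throughout this section $R$ is convergent. An attacker builds a redex by putting a context on top of terms it already holds. The missing hypothesis concerns what can be computed from those terms.

\begin{defi}[Cut]
Let $l\to r$ be a rule. A \emph{cut} of $l$ is a set $F=\{u_1,\dots,u_m\}$ of normal terms such that $l=D[u_1,\dots,u_m]$ for some context $D$. The $u_i$ need not be distinct. The non-variable members of $F$ are its \emph{blocks}.

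A term $v\in st(F)$ is \emph{recoverable} if it is equal modulo $R$ to a name-free context filled with members of $F$. The cut \emph{exposes} $r$ if some reduct of $r$ is a context filled with recoverable terms.
\end{defi}

Members of $F$ are recoverable, and $F$ exposes $r$ whenever all variables of $r$ are recoverable. Moreover, \emph{every cut of a subterm rule exposes its right-hand side}. Indeed, either $r$ is a constant, or $r$ is a subcontext of $D$ filled with members of $F$, or $r\in st(F)$. In the last case $r$ is recoverable because $r=_Rl$.

\begin{defi}[Cut-Closed TRS]
The TRS $R$ is \emph{cut-closed} if, for each rule $l\to r$ and each cut $F$ of $l$, either $F$ exposes $r$ or some block of $F$ dominates $r$.
\end{defi}

\begin{exa}\label{ex:examples}
Subterm convergent systems are cut-closed. Each theory below has a single non-subterm rule. We list its cuts, omitting the one made of variables, which always exposes $r$.
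\begin{itemize}
\item \emph{Blind signatures}: $\unblind(\sign(\blind(x,y),z),y)\to\sign(x,z)$. In the cut $\{\sign(\blind(x,y),z),y\}$, the block dominates $r$. In $\{\blind(x,y),z,y\}$, we recover $x$ as $\unblind(\blind(x,y),y)$.
\item \emph{Prefix encryption}: $\mathit{prefix}(\enc(\pair(x,y),z))\to\enc(x,z)$. In the cut $\{\enc(\pair(x,y),z)\}$, the block dominates $r$. In $\{\pair(x,y),z\}$, we recover $x$ as $\fst(\pair(x,y))$.
\item \emph{Addition}: $\plus(x,s(y))\to\plus(s(x),y)$. In the cut $\{x,s(y)\}$, we recover $y$ as $\mathit{pred}(s(y))$.
\end{itemize}
So all three are cut-closed. In $R_0$, the condition fails for the cut $\{\blind(x,y),z\}$, which lacks the key $y$.
\end{exa}

\begin{rem}
The only other system called contracting in~\cite{BDEMR26} is trap-door commitment extended with projections (Example~5.9 there). It is not confluent: $\fst(f(x_2,f(x_1,y,z,x_2),z,x_3))$ rewrites to both $x_2$ and $x_1$.
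\end{rem}

\subsection{Closure Under Small Context}

Fix a normalized frame $\phi=\nu\tilde n.\sigma$. For a set $A$ of ground terms, let $\gen A$ be the set of all public contexts filled with members of $A$.

\begin{defi}[Basis]
A \emph{basis} of $\phi$ is a finite set $A$ of normal deducible terms such that $\Ran(\sigma)\subseteq\gen A$ and, whenever $t\in\gen A$ and $t\to^\epsilon M$, some reduct of $M$ is in $\gen A$.
\end{defi}

\begin{lem}\label{lem:cut}
Let $l\gamma=C[S_1,\dots,S_k]$, where $l$ is a left-hand side and the $S_i$ are normal ground terms. Then $l$ has a cut $F$ such that $u\gamma$ is one of the $S_i$ for each block $u$, and is a subcontext of $C$ filled with some of the $S_i$ for each variable $u\in F$.
\end{lem}
\begin{proof}
Descend $l$ and $C$ together, stopping on each branch at the first position that is a variable of $l$ or a hole of $C$. Let $F$ consist of the subterms of $l$ at these positions. A block sits at a hole, and it is normal because its instance is.
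\end{proof}

The next lemma is the core of the proof.

\begin{lem}\label{lem:closure}
Let $R$ be non-increasing. Let $U\supseteq\Ran(\sigma)$ be a finite set of ground terms closed under subterms and under rewriting. Suppose that for each rule $l\to r$ and each cut $F$ of $l$ that does not expose $r$,
\begin{equation}\label{eq:inside}
r\gamma\in U\text{ for every ground }\gamma\text{ that maps the blocks of }F\text{ into }U.\tag{$*$}
\end{equation}
Then the set $A$ of normal deducible members of $U$ satisfies \textup{(S1)--(S4)} and is a basis of $\phi$.
\end{lem}
\begin{proof}
Properties (S1), (S2) and (S4) hold because $A$ contains all of its deducible subterms. Let $C[S_1,\dots,S_k]=l\gamma$, with $C$ public and all $S_i\in A$. It suffices to show that some reduct of $r\gamma$ is a public context of size at most $c_R|C|$ filled with members of $A$. Take the cut $F$ of Lemma~\ref{lem:cut}.

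If $F$ does not expose $r$, then $r\gamma\in U$ by~\eqref{eq:inside}. Its normal form is in $U$ and is deducible, so it is in $A$.

If $F$ exposes $r$, then $r\to^*D'[v_1,\dots,v_j]$ with each $v_i$ recoverable. The context $D'$ is name-free, and $|D'|\le|r|\le c_R$. If $v_i$ is a subterm of a block, then $v_i\gamma$ is a subterm of a member of $A$. It is deducible because $v_i$ is recoverable, so it is in $A$. Otherwise $v_i$ is a variable in $F$, and $v_i\gamma$ is a subcontext of $C$ filled with members of $A$. Hence $D'[v_1\gamma,\dots,v_j\gamma]$ has the required form.
\end{proof}

\subsection{Decision Procedures}

The set $A$ was defined in terms of deducibility itself. This causes no circularity, because a basis can be recognized by finitely many tests and can therefore be found by search.

\begin{lem}\label{lem:decide}
If $R$ is convergent and every normalized frame has a basis, then deduction and static equivalence are decidable for $R$.
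\end{lem}
\begin{proof}
Normalize the input frames. Let $\phi=\nu\tilde n.\sigma$ be one of them, and let $\psi=\nu\tilde n.\tau$ be any frame with the same domain.

\emph{Finding a basis.} Let $A$ be a finite set of normal deducible terms, each given with a recipe. Membership in $\gen A$ is decidable by recursion on the term. For each variable $x$ of $R$, choose a distinct public name $a_x$ that occurs neither in $A$, nor in these recipes, nor in the two frames. A \emph{test} is an instance $l\theta\to r\theta$ of a rule such that $l\theta\in\gen A$ and $x\theta\in st(A)\cup\{a_x\}$ for each $x\in\Var(l)$. There are finitely many tests.

Every step $l\gamma\to r\gamma$ with $l\gamma\in\gen A$ comes from a test. To see this, take the cut $F$ of Lemma~\ref{lem:cut}. Put $x\theta=x\gamma$ if $x$ occurs in a block, and $x\theta=a_x$ otherwise. In the second case $x\in F$, so $x\gamma\in\gen A$. Then $\theta$ gives a test, since it maps each member of $F$ into $\gen A$. Moreover $\gamma=\theta\delta$, where $\delta$ replaces each name $a_x$ used by $\theta$ with $x\gamma$.

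The replacement $\delta$ preserves $\gen A$ and rewriting. So $A$ is a basis if and only if $\Ran(\sigma)\subseteq\gen A$ and, for each test, $r\theta$ has a reduct $e_\theta\in\gen A$. This is decidable, since a term has finitely many reducts. Enumerate the finite sets of recipes until the normal forms of their values form a basis $A$.

\emph{A finite set of equations.} Define a recipe $\rho(t)$ for each $t\in\gen A$. If $t=h(t_1,\dots,t_j)$ with $h$ public, $j\ge0$ and all $t_i\in\gen A$, put $\rho(t)=h(\rho(t_1),\dots,\rho(t_j))$. Otherwise $t\in A$, and $\rho(t)$ is its given recipe. Then $\rho(t)\sigma=_Rt$, and $\rho$ commutes with public contexts. Let $E$ consist of the equations
\[
w=\rho(w\sigma)\quad\text{for } w\in\Dom(\sigma),\qquad\rho(l\theta)=\rho(e_\theta)\quad\text{for each test}.
\]
The frame $\phi$ satisfies $E$. We claim that if $\psi$ satisfies $E$, then
\begin{equation}\label{eq:claim}
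t\da\in\gen A\quad\text{and}\quad\rho(t)\tau=_R\rho(t\da)\tau\qquad\text{for all }t\in\gen A.\tag{$**$}
\end{equation}

We use induction along $\to^+$. Suppose $t$ is reducible. The members of $A$ are normal, so $t$ has a redex $l\theta\delta\in\gen A$ rooted in its context part. Replacing this redex by $e_\theta\delta$ gives a term $t'\in\gen A$ with $t\to^+t'$. For any $s\in\gen A$, the term $\rho(s\delta)\tau$ is obtained from $\rho(s)\tau$ by replacing each $a_x$ with $\rho(a_x\delta)\tau$. This holds because $\rho$ commutes with public contexts and the $a_x$ are fresh. So $\rho(l\theta)\tau=_R\rho(e_\theta)\tau$ gives $\rho(l\theta\delta)\tau=_R\rho(e_\theta\delta)\tau$, and hence $\rho(t)\tau=_R\rho(t')\tau$. The induction hypothesis for $t'$ proves~\eqref{eq:claim}.

\emph{The two problems.} For every recipe $\zeta$ we have $\zeta\sigma\in\gen A$. By~\eqref{eq:claim} with $\psi=\phi$, a ground term $t$ is deducible if and only if $t\da\in\gen A$. This decides deduction.

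If $\psi$ satisfies $E$, then the equations $w=\rho(w\sigma)$ and~\eqref{eq:claim} give
\[
\zeta\tau=_R\rho(\zeta\sigma)\tau=_R\rho((\zeta\sigma)\da)\tau.
\]
Thus $\zeta\sigma=_R\zeta'\sigma$ implies $\zeta\tau=_R\zeta'\tau$. So $\psi$ satisfies all the equations of $\phi$ if and only if it satisfies the finite set $E$. Checking this in both directions decides static equivalence.
\end{proof}

\subsection{Local Stability}

It remains to choose the set $U$. The first choice gives the corrected theorem.

\begin{thm}\label{thm:main}
Let $R$ be a non-increasing convergent TRS, for instance a contracting convergent one. If $R$ is cut-closed, then $R$ is locally stable, and deduction and static equivalence are decidable for $R$.
\end{thm}
\begin{proof}
Given a normalized frame $\nu\tilde n.\sigma$, let $N$ bound the sizes of the terms in $\Ran(\sigma)$. Let $U$ be the set of ground terms of size at most $N$ over the symbols occurring in $R$ or $\sigma$. It is finite, and closed under subterms and rewriting. If a block $u$ dominates $r$ and $u\gamma\in U$, then $r\gamma\in U$. So~\eqref{eq:inside} holds, and Lemmas~\ref{lem:closure} and~\ref{lem:decide} apply.
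\end{proof}

For strictly contracting systems, a second choice of $U$ proves local stability in every case where it is true.

\begin{thm}\label{thm:exact}
A strictly contracting convergent TRS $R$ is locally stable if and only if, for each rule $l\to r$ and each cut $F$ of $l$, either $F$ exposes $r$ or every variable of $r$ occurs in some block of $F$. In that case, deduction and static equivalence are decidable for $R$.
\end{thm}
\begin{proof}
Since every rule decreases depth, constants are normal, and case (b) of Definition~\ref{def:contracting} does not occur. So each rule is subterm or has a right-hand side of depth~$1$. In particular, if a cut does not expose $r$, then $r$ has depth~$1$.

\emph{Sufficiency.} Given a normalized frame $\nu\tilde n.\sigma$, let $B$ consist of $st(\Ran(\sigma))$ and the constants of $R$. Put
\[
U=B\cup\{h(t_1,\dots,t_j)\mid h\text{ occurs in }R\text{ and }t_1,\dots,t_j\in B\}.
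\]
The members of $B$ are normal, and every strict subterm of a member of $U$ is in $B$. So a member of $U$ can be rewritten only at the root, with all variables mapped into $B$, and the result is again in $U$. Likewise, if $\gamma$ maps the blocks of $F$ into $U$, then it maps their variables into $B$. This gives~\eqref{eq:inside}, and Lemmas~\ref{lem:closure} and~\ref{lem:decide} apply.

\emph{Necessity.} Suppose that $F$ does not expose $r$, and that some variable $y$ of $r$ occurs in no block. Then $y\in F$, and some variable $x$ of $r$ is not recoverable. The term $r$ is normal. Otherwise, having depth $1$, it would rewrite to a constant or a variable. Such a variable is equal to $l$ modulo $R$, hence recoverable, so in both cases $F$ would expose $r$.

Let $\gamma$ send the variables of $l$ other than $y$ to distinct names, which form the set $\tilde n$. Let $\phi=\nu\tilde n.\sigma$ be a frame with range $\{u\gamma\mid u\in F\setminus\{y\}\}$. It is normalized. Suppose that $\sat(\phi)$ exists, and let $y\gamma$ be a public name occurring in none of its members.

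The term $l\gamma$ is a public context of size at most $|l|\le c_R$ filled with members of $\Ran(\sigma)$. The term $r\gamma$ is normal, so by (S3) it is itself a public context filled with members of $\sat(\phi)$. This context is not a hole, because $y\gamma$ occurs in $r\gamma$. Hence the argument $x\gamma$ of $r\gamma$ is deducible, say $\zeta\sigma=_Rx\gamma$. In this equality, replace each name $z\gamma$ by the variable $z$, and every other name by $y$. The result shows that $x$ is recoverable, a contradiction.
\end{proof}

\section{Relation to Existing Notions and Properties}\label{sec:relations}

\subsection*{Local Stability}
Local stability, and the reduction of static equivalence to finitely many equations, are due to Abadi and Cortier~\cite{AC06}. Lemma~\ref{lem:decide} is a compact version of their method. Its fresh names play the role of the quantified variables of the YAPA procedure~\cite{BCD13}, whose termination criterion also asks only that a finite representation of the deducible terms exist. The reduction of deduction to static equivalence by extending the signature goes back to~\cite{AC06} as well.

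\subsection*{The Layered Property}
Our cuts are essentially the decompositions of Baudet, Cortier and Delaune~\cite{BCD13}, and their layered systems are the closest precursor of the conditions in Theorems~\ref{thm:main} and~\ref{thm:exact}. Layering guarantees that YAPA does not fail. It asks that the pieces of a right-hand side be computed in at most one step, by rules of a lower layer, and termination is argued separately. Here any context may be used to recover a term, and finiteness comes from the choice of $U$. Treating separately the inferences whose conclusion is no larger than a premise is an idea that appears in the work of Chevalier and Kourjieh~\cite{CK09}.

\subsection*{Negative Results}
Malleable encryption was already known not to be locally stable~\cite{CDK12}. It too lets the attacker combine chosen data with a secret, but it is not contracting~\cite[Example~5.9]{BDEMR26}. The system $R_0$ produces the same effect inside the class. Theorem~\ref{thm:undec} adds to the construction of \cite[Lemma~4.1]{BDEMR26} the observation that the lock can be a ciphertext, whose projecting rule is useless without the key. Damanik and Tiu~\cite{DT26} prove deduction undecidable for another restricted class, the convergent simultaneous variable-lifting systems, and they cite the contracting class as decidable. We know of no earlier counterexample to that claim.

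\section{Conclusions and Future Work}\label{sec:conclusions}

Contracting convergent systems, as defined in~\cite{BDEMR26}, need not be locally stable, and their knowledge problems can be undecidable. With the added hypothesis of cut-closure, local stability and decidability have a short proof that still covers the motivating theories. The results of~\cite{BDEMR26} on the cap problem and on combinations that invoke its main theorem need to be revisited accordingly. The conference version~\cite{DEMR23} uses a different definition of contracting, about which we make no claim.

Some questions remain. For systems with rules of type (b), we have only a sufficient condition for local stability. Theorem~\ref{thm:exact} characterizes local stability and not decidability, which may hold more widely. Our hypotheses are certified by finitely many contexts and derivations, as in Example~\ref{ex:examples}, but we give no algorithm that decides whether they hold. Finally, the search in Lemma~\ref{lem:decide} was chosen for simplicity, and we claim no complexity bound for it.

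\end{document}
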